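# One Box, One Lyapunov Function: A Short Proof of the Three-Phase Dynamics of Phase Retrieval under Power-Law Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling laws are hard to establish for nonlinear models with anisotropic inputs, because the usual summary statistics obey no closed system of equations. For phase retrieval with covariance eigenvalues $\lambda_i\propto i^{-a}$, Braun, Loureiro, Minh and Imaizumi described gradient flow in three phases: escape, convergence of the summary statistics, and learning of the spectral tail. Their analysis turns an infinite hierarchy of ODEs into Volterra equations. We give a short, self-contained proof of both of their main theorems that never introduces the hierarchy. Escape follows because the rescaled weight vector stays near a fixed box. Convergence follows from the Lyapunov function $\|w\|^2+t\mathcal L(w)$. The argument also lowers the time to reach accuracy $\varepsilon$ from $\varepsilon^{-2a/(a-1)}\log(1/\varepsilon)$ to the optimal order $\varepsilon^{-a/(a-1)}$.

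## 1 Introduction

A scaling law relates the error of a learning algorithm to a resource such as training time. In linear regression it can be read off the input spectrum, since gradient flow learns each eigendirection separately (Yao et al., 2007; Bordelon et al., 2024). A nonlinearity couples the directions. The basic example is phase retrieval,

$$y=\langle x,w^\star\rangle^2,\qquad x\sim\mathcal N(0,Q),$$

where $Q$ has eigenvalues $\lambda_i\propto i^{-a}$ with $a>1$.

Braun et al. (2026a) analyzed this model in two theorems. The first says that gradient flow leaves the uninformative region in time $O(\log d)$, after which its summary statistics converge at a polynomial rate. The second describes the subsequent decay of the mean-squared error (MSE). Their proof, the only one we know of, tracks $w^\top Q^kw^\star$ for all $k$ at once. It solves an ODE in $\ell^2$, derives Volterra equations, and uses Laplace inversion, contour shifts and a perturbation analysis of the dominant pole. This suggests a question:

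<center><i>Can the three phases be established without following the hierarchy of summary statistics?</i></center>

We show that they can, by working with the weight vector itself.

### 1.1 Contributions

- **A short proof.** We prove Theorems 1 and 2 of Braun et al. (2026a), together with their plateau estimate (their Proposition 4). The tools are one eigenvector computation, a sign check and elementary differential inequalities. No result of that paper is assumed.
- **Sharper estimates.** The same argument halves the exponent in the convergence time, which is then optimal. It widens the range of accuracies and bounds the Phase III error uniformly in time.

### 1.2 Other related work

**Phase retrieval.** For isotropic inputs, curvature near the signal drives the analysis of Wirtinger flow (Candès et al., 2015), and Chen et al. (2019) proved convergence from a random start. Braun et al. (2026b) study a spiked covariance, for which the dynamics reduce to three dimensions.

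The three-phase picture and the form of our statements come from Braun et al. (2026a). So do the loss formulas, equation (B.1) for the escape rate, and the idea of splitting the spectrum into a head and a tail. In Phase III we use their linear comparison flow and their evaluation of $S_d$.

**Small initialization and positivity.** It is well known that gradient methods started near the origin first behave like the power method (Stöger and Soltanolkotabi, 2021). The eigenvector formula for a rank-one update of a diagonal matrix is classical (Golub, 1973). Invariant boxes are a standard device for cooperative systems (Smith, 1995).

**Lyapunov functions.** For convex $f$, the function $t(f(z)-f(z^\star))+\frac12\|z-z^\star\|^2$ does not increase along gradient flow (Su et al., 2016; Siegel and Wojtowytsch, 2023, Lemma 2.1). Ours is modeled on it. Two exact identities take the place of convexity, so the estimate applies as soon as the loss is below its value at the saddle points.

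### 1.3 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. We set $\langle z,z'\rangle_Q=z^\top Qz'$, with associated norm $\|\cdot\|_Q$. For real $k\ge1$, the vector $z_{\le k}$ keeps the coordinates $i\le k$ of $z$ and sets the others to zero, and $z_{>k}=z-z_{\le k}$.

Positive constants $c,C$ may change from line to line. They depend only on $a$ and on the constant $K$ of Assumption 1. The same holds for $O(\cdot)$, $\lesssim$, $\asymp$ and the phrase "$d$ large".

## 2 Problem Setup

**Data distribution.** Fix $a>1$ and let $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where

$$\lambda_i=i^{-a}/H_{d,a},\qquad H_{d,a}=\sum_{j\le d}j^{-a}.$$

Thus $\sum_i\lambda_i=1$ and $c\,i^{-a}\le\lambda_i\le i^{-a}$. The target is $w^\star=g/\|g\|_Q$ with $g\sim\mathcal N(0,I_d)$.

**Model.** The population loss is

$$\mathcal L(w)=\mathbb E_{x\sim\mathcal N(0,Q)}\big[(\langle x,w\rangle^2-\langle x,w^\star\rangle^2)^2\big].$$

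Independent centered label noise would only add a constant. The summary statistics are

$$s=\|w\|_Q^2,\qquad u=\langle w,w^\star\rangle_Q,\qquad u^{(2)}=\langle w,Qw^\star\rangle_Q .$$

Since $\|w^\star\|_Q=1$, we always have $u^2\le s$.

**Optimization.** The weights follow $\dot w=-\nabla\mathcal L(w)$, with $w(0)$ uniform on the unit sphere and independent of $w^\star$. The linearization of this flow at the origin is the symmetric matrix

$$A=4Q+8(Qw^\star)(Qw^\star)^\top .$$

Let $\phi$ be a unit eigenvector for its largest eigenvalue. Randomness enters the proof only through the following conditions.

**Assumption 1.** We have $\|w^\star\|_Q=\|w(0)\|=1$, and for a constant $K\ge1$:

(a) for every $1\le n\le d$,
$$\frac nK\le\sum_{i\le n}(w_i^\star)^2\le Kn,\qquad \sum_{i>d-n}(w_i^\star)^2\le Kn;$$

(b) $s(0)\le Kd^{-1/2}$ and $|\langle w(0),\phi\rangle|\ge\sqrt{s(0)}/\log d$.

**Lemma 1.** *For every $q>0$ there is a $K$ such that, in the random model above, Assumption 1 holds with probability at least $1-q$ for all sufficiently large $d$.*

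Replacing $w^\star$ by $-w^\star$ changes neither the flow nor $A$. We choose the sign so that $\langle w(0),\phi\rangle\langle w^\star,\phi\rangle>0$. The second factor is nonzero by (B.2) below.

**Remark 1.** Braun et al. (2026a) work in the same random model. They assume in addition that $w_1^\star$ has constant order, and that $u(0)$ and a resolvent sum proportional to $\langle w(0),\phi\rangle$ have order $d^{-1/2}$. By Lemma 1, we need no condition beyond the random model.

Their theorem also mentions $s(0)\asymp d^{-1/2}$ as an example. That event has vanishing probability: since $\mathbb E\,s(0)=1/d$, it is $\sqrt{s(0)}$ that has this order. Condition (b) allows either scale, with the overlap measured relative to $\sqrt{s(0)}$.

## 3 Loss Geometry and Evolution of Euclidean Statistics

This section collects the algebra used later. The proofs are in Appendix A. Put

$$\theta=4(1-3s),\qquad h=\theta w+8uw^\star .$$

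### 3.1 Loss, gradient and Hessian

**Proposition 1.** *For all $w,z\in\mathbb R^d$,*

$$\mathcal L=3(1-s)^2+4(s-u^2)=\tfrac83+3\big(s-\tfrac13\big)^2-4u^2,\tag{3.1}$$

$$-\nabla\mathcal L=Qh=Aw-12sQw,\tag{3.2}$$

$$z^\top\nabla^2\mathcal L\,z=-\theta\|z\|_Q^2+24\langle z,w\rangle_Q^2-8\langle z,w^\star\rangle_Q^2 .\tag{3.3}$$

*Moreover,*

$$\|h\|_Q^2\le100\,\mathcal L\ \text{ if }s\le2,\qquad \|w-w^\star\|_Q^2\le\mathcal L\ \text{ if }u\ge0.\tag{3.4}$$

### 3.2 Two exact identities

Differentiating $u$ or $s$ produces a higher power of $Q$, and this creates the infinite hierarchy. We differentiate their Euclidean counterparts instead. Their derivatives involve only $u$ and $s$.

**Proposition 2.** *If $s(0)\le2/3$, the flow exists for all $t\ge0$, with $\dot{\mathcal L}=-\|\dot w\|^2$, $\mathcal L\le3$ and $s\le2$. It satisfies*

$$\frac{d}{dt}\langle w,w^\star\rangle=12u(1-s),\tag{3.5}$$

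$$\frac{d}{dt}\|w\|^2=12(1-s^2)-4\mathcal L.\tag{3.6}$$

## 4 Main Results: The Three Phases

From now on Assumption 1 holds, $d$ is large, and

$$C_0\,d^{-(a-1)}\le\varepsilon\le\tfrac12,$$

where $C_0=C_0(a,K)$ is a sufficiently large constant.

### 4.1 Phases I–II: Escape and convergence of the summary statistics

**Theorem 1 (Phases I and II).** *There are a constant $\delta>0$ and stopping times $T_1\le T_1'\le T_2$ with*

$$T_1=O(\log d),\qquad T_1'=T_1+O(1),\qquad T_2=T_1'+O\big(\varepsilon^{-a/(a-1)}\big),$$

*such that:*

*(i) $u(T_1)$, $s(T_1)$ and $u^{(2)}(T_1)$ are all at least $\delta$;*

*(ii) $s(t)\ge2/3$ for all $t\ge T_1'$;*

*(iii) $u(T_2),s(T_2)\in[1-\varepsilon,1]$, and $|1-u(t)|+|1-s(t)|\le\varepsilon$ for all $t\ge T_2$.*

**Remark 2.** This contains Theorem 1 of Braun et al. (2026a). That theorem requires $\varepsilon\gtrsim d^{-(a-1)/2}$, allows $T_2-T_1'=O(\varepsilon^{-2a/(a-1)}\log(1/\varepsilon))$, and asserts $s>1/3+s_0$ in (ii). Undoing our sign convention flips $u$ and $u^{(2)}$ together. For $\varepsilon>1/2$, take both $T_1'$ and $T_2$ to be the time $T_2$ obtained for $\varepsilon=1/2$.

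### 4.2 Phase III: The plateau and the spectral tail

Let $v=w-w^\star$, $\mathrm{MSE}(t)=\|v(t)\|^2/d$ and $\sigma_\star^2=\|w^\star\|^2/d$.

**Proposition 3 (Plateau).** *For all $t\le T_2$,*

$$|\mathrm{MSE}(t)-\sigma_\star^2|\lesssim d^{-1/2}+\varepsilon^{-1/(a-1)}/d .$$

When $\varepsilon\gtrsim d^{-(a-1)/2}$, the right side is $O(d^{-1/2})$. This implies the earlier bound $(\varepsilon^{-a}/d)^{1/3}+(\log d/d)^{1/3}$.

To describe the decay after $T_2$, define

$$\pi_i=\frac{v_i(T_2)^2}{\|v(T_2)\|^2},\qquad \widehat S_d(\tau)=\sum_i\pi_ie^{-16\lambda_i\tau},\qquad S_d(\tau)=\frac1d\sum_ie^{-16\lambda_i\tau}.$$

Also put $s_\star^{(2)}=\frac1d\sum_i\lambda_i^2(w_i^\star)^2$, $\beta_d=16/H_{d,a}$ and $x_d=(\beta_d\tau)^{1/a}$.

**Theorem 2 (Phase III).** *Uniformly in $\tau\ge0$,*

$$\mathrm{MSE}(T_2+\tau)=\mathrm{MSE}(T_2)\,\widehat S_d(\tau)+O(\varepsilon),\tag{4.1}$$

$$\mathrm{MSE}(T_2+\tau)=(1+O(\varepsilon))\,\mathrm{MSE}(T_2)\,\widehat S_d(\tau)+O\big(\varepsilon^2\tau^2s_\star^{(2)}/d\big).\tag{4.2}$$

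*In addition, $\widehat S_d(\tau)\le CS_d(\tau)$ and $S_d(\tau)\le\exp(-\beta_d\tau d^{-a})$ for all $\tau\ge0$, and*

$$S_d(\tau)=\begin{cases}1-16\tau/d+O(\tau^2/d),&\beta_d\tau\ll1,\\[2pt] 1-\Gamma(1-\frac1a)\,x_d/d+o(x_d/d),&1\ll x_d\ll d.\end{cases}$$

This is Theorem 2 of Braun et al. (2026a), with the additional estimate (4.1).

## 5 Proof Outline

The complete proofs are in Appendices B, C and D, one for each phase.

### 5.1 Phase I: Staying near a box

At first the flow is close to $\dot w=Aw$, so $w$ turns toward the top eigenvector of $A$. Rescale $w$ so that its first coordinate equals $w_1^\star$. In this scaling the eigenvector lies in the box of vectors that are coordinatewise between $0$ and $w^\star$.

While $s\le1/3$, no rescaled coordinate can move away from that box. Near the box, $u$ is comparable to $\sqrt s$ and the first coordinate grows exponentially. Hence $s$ reaches $1/3$ in time $O(\log d)$, and $u$ is then of constant order.

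### 5.2 Phase II: A Lyapunov function

The loss is now below the saddle value $8/3$, so $u$ stays bounded away from zero. Identity (3.5) then controls $1-s$ by the speed $\|\dot w\|$ and the loss. Inserting this into (3.6), with the clock restarted at $T_1=1$, gives

$$\frac{d}{dt}\big(\|w\|^2+t\mathcal L\big)\le Ct^{1/a-1}.$$

This single inequality carries $s$ past $1/3$, keeps it there, and gives the rate of convergence of the loss.

### 5.3 Phase III: A coordinatewise comparison

After $T_2$, each coordinate of $v$ solves $\dot v_i=-8\lambda_iv_i$ up to a forcing term of size $\lambda_i\varepsilon(1+|w_i^\star|)$. The damping and the forcing carry the same factor $\lambda_i$, so the error does not accumulate over time.

## 6 Discussion

**Summary.** The summary statistics obey no closed system, but the three-phase description does not need one. Positivity handles the escape, and two Euclidean identities handle the convergence.

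**Limitations.** Like the original results, ours concern population gradient flow with Gaussian inputs. The constants depend on the confidence level through $K$, and we have not optimized them.

**Future directions.** Invariant regions and Lyapunov functions often survive discretization. It would be interesting to adapt these two to online SGD.

## References

- B. Bordelon, A. Atanasov and C. Pehlevan. A dynamical model of neural scaling laws. *ICML*, 2024.
- G. Braun, B. Loureiro, H. Q. Minh and M. Imaizumi. Fast escape, slow convergence: Learning dynamics of phase retrieval under power-law data. *ICLR*, 2026a. Statement numbers refer to arXiv:2511.18661.
- G. Braun, H. Bao, W. Huang and M. Imaizumi. Spectral gradient descent mitigates anisotropy-driven misalignment: A case study in phase retrieval. *ICML*, 2026b. arXiv:2601.22652.
- E. J. Candès, X. Li and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: Theory and algorithms. *IEEE Transactions on Information Theory* 61, 2015.
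- Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Mathematical Programming* 176, 2019.
- G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review* 15, 1973.
- J. W. Siegel and S. Wojtowytsch. A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610, 2023.
- H. L. Smith. *Monotone Dynamical Systems*. American Mathematical Society, 1995.
- D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Journal of Machine Learning Research* 17, 2016.
- Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation* 26, 2007.

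---

# Appendix

Appendix A proves the preliminary statements. Appendices B and C prove Theorem 1. Appendix D proves Proposition 3 and Theorem 2.

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** Extend $g$ to an infinite i.i.d. sequence. Almost surely, the averages $G_n=\frac1n\sum_{i\le n}g_i^2$ are positive and tend to $1$. So for some $M=M(q)$, all of them lie in $[1/M,M]$ with probability at least $1-q/3$. The same holds for the averages of the reversed vector $(g_d,\dots,g_1)$.

With $\lambda_{d+1}=0$, we have $\|g\|_Q^2=\sum_{n\le d}n(\lambda_n-\lambda_{n+1})G_n$, which is a convex combination of the $G_n$. Hence (a) holds with $K=M^2$ on the intersection of the two events.

Since $\mathbb E\,s(0)=1/d$, Markov's inequality gives $s(0)\le(\log d)/d$ with probability tending to one. By rotation invariance, $\sqrt d\,\langle w(0),\phi\rangle$ converges in law to $\mathcal N(0,1)$. So $|\langle w(0),\phi\rangle|\ge(d\log d)^{-1/2}$ with probability tending to one. These two bounds give (b). ∎

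**Proof of Proposition 1.** The centered Gaussian variables $\langle x,w\rangle$ and $\langle x,w^\star\rangle$ have variances $s$ and $1$, and covariance $u$. Hence $\mathcal L=3s^2-2(s+2u^2)+3$, which rearranges to (3.1). Differentiating, with $\nabla s=2Qw$ and $\nabla u=Qw^\star$, gives (3.2) and (3.3).

The decomposition $h=\theta(w-uw^\star)+12u(1-s)w^\star$ is $Q$-orthogonal. If $s\le2$, then $\theta^2\le400$ and $u^2\le2$, so

$$\|h\|_Q^2=\theta^2(s-u^2)+144u^2(1-s)^2\le100\,\mathcal L .$$

If $u\ge0$, then

$$\|w-w^\star\|_Q^2\le(s+1-2u)(s+1+2u)=\mathcal L-2(1-s)^2\le\mathcal L.\qquad∎$$

**Proof of Proposition 2.** The chain rule gives $\dot{\mathcal L}=-\|\dot w\|^2$. Hence $\mathcal L\le3-2s(0)+3s(0)^2\le3$, and $s\le2$ by (3.1). The trajectory is therefore bounded and exists for all time. Finally,

$$\langle\dot w,w^\star\rangle=\langle h,w^\star\rangle_Q=(\theta+8)u,\qquad 2\langle\dot w,w\rangle=2\langle h,w\rangle_Q=8s-24s^2+16u^2 .$$

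These are (3.5) and (3.6). ∎

## B Analysis of Phase I: Escape

Changing the sign of a coordinate in both $w$ and $w^\star$ preserves the problem, so we assume that $w_i^\star\ge0$ for all $i$. Put $\kappa=\lambda_1(w_1^\star)^2$. By Assumption 1(a), $c\le\kappa\le1$. Define the box

$$B=\{b\in\mathbb R^d:\ b_1=w_1^\star,\ \ 0\le b_i\le w_i^\star\text{ for all }i\}.$$

Let $\alpha=w_1/w_1^\star$. When $\alpha>0$, let $\bar w=w/\alpha$, and let $\Delta$ be the $Q$-distance from $\bar w$ to $B$:

$$\Delta^2=\sum_i\lambda_i\operatorname{dist}\big(\bar w_i,[0,w_i^\star]\big)^2 .$$

### B.1 Step 1: Approaching the box

**Lemma 2.** *Let $t_0=(\log d)/100$. Then $s\lesssim d^{-1/4}$ on $[0,t_0]$, $\alpha(t_0)\ge d^{-a}$, and $\Delta(t_0)=o(1)$ as $d\to\infty$.*

**Proof.** *The top eigenvector.* Let $\rho>4\lambda_1$ solve

$$8\sum_i\frac{\lambda_i^2(w_i^\star)^2}{\rho-4\lambda_i}=1.\tag{B.1}$$

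A solution exists because the left side decreases from $\infty$ to $0$ on $(4\lambda_1,\infty)$. The first term alone shows that $\rho-4\lambda_1\ge8\lambda_1\kappa\ge c$.

By (B.1), the vector $z=(\rho I-4Q)^{-1}Qw^\star$ satisfies $Az=4Qz+Qw^\star=\rho z$. Rescale it to the vector $p$ with

$$p_i=\frac{\lambda_i}{\lambda_1}\cdot\frac{\rho-4\lambda_1}{\rho-4\lambda_i}\,w_i^\star .\tag{B.2}$$

Then $p\in B$ and $\|p\|\le\|Qw^\star\|/\lambda_1\le C$.

The quadratic form of $A$ agrees with that of $4Q$ on the hyperplane $(Qw^\star)^\perp$. By the min–max principle, all other eigenvalues of $A$ are at most $4\lambda_1$. In particular, $\phi=\pm p/\|p\|$.

*The linear flow.* Let $\eta=\sqrt{s(0)}$, and write $w(0)=\mu p+r$ with $r\perp p$. Assumption 1(b) and the sign convention give $\mu\ge c\eta/\log d$. By Cauchy–Schwarz, $4Q\preceq A\preceq12Q$. Expanding in an eigenbasis of $A$, we obtain

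$$4\|e^{tA}r\|_Q^2\le e^{8\lambda_1t}\,r^\top Ar\le e^{8\lambda_1t}\,w(0)^\top Aw(0)\le12\eta^2e^{8\lambda_1t}.$$

*The nonlinear term.* We have $\|Az\|_Q\le12\|z\|_Q$ for every $z$. By (3.2),

$$\dot s=2\langle w,Aw\rangle_Q-24s\|Qw\|^2\le24s.$$

So $s(t)\le\eta^2e^{24t}$, which proves the first claim. Variation of constants in (3.2) now gives

$$\|w(t)-e^{tA}w(0)\|_Q\le12\int_0^te^{12(t-t')}s(t')^{3/2}\,dt'\le\eta^3e^{36t}.$$

Combining this with the linear estimate, and using $\eta^2\le Kd^{-1/2}$,

$$\Big\|\frac{w(t_0)}{\mu e^{\rho t_0}}-p\Big\|_Q\lesssim(\log d)\big(e^{-(\rho-4\lambda_1)t_0}+\eta^2e^{36t_0}\big)=o(1).$$

Since $\kappa\ge c$, the first coordinate gives $\alpha(t_0)=(1+o(1))\mu e^{\rho t_0}$. Hence $\Delta(t_0)\le\|\bar w(t_0)-p\|_Q=o(1)$. Finally, $\eta^2\ge\lambda_d\ge cd^{-a}$, so $\alpha(t_0)\ge cd^{-a/2}/\log d\ge d^{-a}$. ∎

### B.2 Step 2: Staying near the box

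Let $T_1$ be the first time at which $s=1/3$. By Lemma 2, $T_1>t_0$.

**Proposition 4.** *We have $T_1=O(\log d)$, Theorem 1(i) holds, and $\|w\|\le C$ on $[0,T_1]$.*

**Proof.** Every $b\in B$ satisfies $\|b\|_Q\le1$, $\langle b,w^\star\rangle_Q\ge\kappa$ and $\langle b,Qw^\star\rangle_Q\ge\lambda_1\kappa$. Also $\|Qw^\star\|_Q\le\lambda_1$. So whenever $\alpha>0$ and $\Delta<\kappa/2$, Cauchy–Schwarz gives

$$\tfrac12\kappa\alpha\le u\le\sqrt s\le2\alpha,\qquad u^{(2)}\ge\tfrac12\lambda_1\kappa\alpha .\tag{B.3}$$

From $\dot w_i=\lambda_i(\theta w_i+8uw_i^\star)$ we compute

$$\dot\alpha=\lambda_1(\theta\alpha+8u),\qquad \frac{d\bar w_i}{dt}=-\theta(\lambda_1-\lambda_i)\bar w_i+\frac{8u}{\alpha}\big(\lambda_iw_i^\star-\lambda_1\bar w_i\big).$$

On $[t_0,T_1]$ we have $\theta\ge0$. As long as $\alpha>0$ and $\Delta<\kappa/2$, we also have $u>0$. The derivative of $\bar w_i$ is then nonnegative when $\bar w_i<0$, and nonpositive when $\bar w_i>w_i^\star$. Therefore

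$$\frac{d}{dt}\Delta^2\le0,\qquad\dot\alpha\ge4\lambda_1\kappa\,\alpha .\tag{B.4}$$

The conditions $\alpha>0$ and $\Delta<\kappa/2$ hold at $t_0$, and by (B.4) there is no first time in $[t_0,T_1]$ at which one of them fails. Thus (B.3) and (B.4) hold throughout this interval.

There $\alpha$ starts at $d^{-a}$ or above, grows exponentially at a rate at least $c$, and stays below $2/\kappa$ by (B.3). Hence $T_1=O(\log d)$. At $T_1$ we have $2\alpha\ge\sqrt{1/3}$, so (B.3) gives Theorem 1(i).

On $[0,T_1]$ we have $\|\dot w\|\le\|h\|_Q\le12\sqrt s$. By Lemma 2, the path up to $t_0$ has length $o(1)$. After $t_0$ we have $\|\dot w\|\le24\alpha\le C\dot\alpha$, so the remaining length is at most $C\alpha(T_1)\le C$. Since $\|w(0)\|=1$, the last claim follows. ∎

## C Analysis of Phase II

The flow is autonomous. **For the rest of the paper we shift the clock so that $T_1=1$.** Let $\gamma=1-1/a$.

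### C.1 Phase IIa: The Lyapunov estimate

**Proposition 5.** *For all $t\ge1$, we have $u\ge\delta$, $\|w\|^2\le Ct^{1/a}$ and $\mathcal L\le Ct^{-\gamma}$.*

**Proof.** The loss is nonincreasing, so the second expression in (3.1) gives

$$4u(t)^2\ge\tfrac83-\mathcal L(w(T_1))=4u(T_1)^2 .$$

By continuity, $u(t)\ge u(T_1)\ge\delta$.

For any real $k\ge1$, Assumption 1(a) and a dyadic decomposition give

$$\|w^\star_{\le k}\|^2\le Kk,\qquad\|w^\star_{>k}\|_Q^2\le\sum_{j\ge0}(2^jk)^{-a}K2^{j+1}k\le Ck^{1-a}.$$

Split $w^\star$ in (3.5), and use $\dot w=Qh$ and (3.4):

$$12u\,|1-s|=\big|\langle\dot w,w^\star_{\le k}\rangle+\langle h,w^\star_{>k}\rangle_Q\big|\lesssim k^{1/2}\|\dot w\|+k^{(1-a)/2}\sqrt{\mathcal L}.$$

With $k=t^{1/a}$, this becomes

$$|1-s|\le Ct^{-\gamma/2}\sqrt P,\qquad\text{where }P=t\|\dot w\|^2+3\mathcal L .\tag{C.1}$$

Now (3.6), $\dot{\mathcal L}=-\|\dot w\|^2$ and $s\le2$ yield

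$$\frac{d}{dt}\big(\|w\|^2+t\mathcal L\big)=12(1-s^2)-P\le Ct^{-\gamma/2}\sqrt P-P\le\tfrac14C^2t^{-\gamma}.$$

At $t=1$ the Lyapunov function is $O(1)$, by Proposition 4. Integrating gives $\|w\|^2+t\mathcal L\le Ct^{1/a}$. ∎

Let $T_1'$ be the first time after $T_1$ at which $\mathcal L\le1/4$. By Proposition 5, $T_1'-T_1=O(1)$. For $t\ge T_1'$, (3.1) and (3.4) give

$$s\ge\tfrac23,\qquad\theta\le-4,\qquad\|v\|_Q^2\le\tfrac14 .\tag{C.2}$$

This proves Theorem 1(ii).

### C.2 Phase IIb: Convergence of the summary statistics

**Lemma 3.** *There is a constant $C_1$ such that $|1-s|+|1-u|\le C_1t^{-\gamma}$ for all $t\ge1$.*

**Proof.** Since $s$ and $u$ are bounded and $T_1'=O(1)$, we may assume that $t\ge2T_1'$. For every $z$,

$$\langle z,w^\star\rangle_Q^2\le2\langle z,w\rangle_Q^2+2\|v\|_Q^2\|z\|_Q^2 .$$

Together with (3.3) and (C.2), this shows that the Hessian is positive semidefinite along the trajectory after $T_1'$. There $\frac{d}{dt}\|\dot w\|^2=-2\dot w^\top\nabla^2\mathcal L\,\dot w\le0$, and hence

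$$\frac t2\,\|\dot w(t)\|^2\le\int_{t/2}^t\|\dot w\|^2\le\mathcal L(w(t/2))\le Ct^{-\gamma}.$$

Thus $P\le Ct^{-\gamma}$, and (C.1) gives $|1-s|\le Ct^{-\gamma}$. Since $u\ge0$, we also have $|1-u|\le|1-u^2|\le|1-s|+\mathcal L/4$. ∎

**Proof of Theorem 1(iii).** Set

$$R=\max\{T_1',(C_1/\varepsilon)^{1/\gamma}\}\asymp\varepsilon^{-a/(a-1)},\qquad T_2=\inf\{t\ge R:\ s(t)\le1\}.$$

If $T_2$ is finite, then (iii) follows from Lemma 3 and $u\le\sqrt s$. It remains to show that $T_2\le CR$.

Let $t\in[R,T_2]$ be finite. On $[R,t)$ we have $s>1$, so $\|w\|$ decreases there by (3.6). Proposition 5 then gives $\|w(t)\|^2\le C_2R^{1/a}$ for a constant $C_2$. Put

$$n=\lceil4KC_2R^{1/a}\rceil\asymp\varepsilon^{-1/(a-1)}.$$

This is at most $d$ when $C_0$ is large enough. We have $\|w^\star_{\le n}\|\ge\sqrt{n/K}$ by Assumption 1(a), while $\|w(t)\|\le\frac12\sqrt{n/K}$. Therefore

$$Ct^{-\gamma}\ge\mathcal L(w(t))\ge\|v(t)\|_Q^2\ge\lambda_n\|v_{\le n}(t)\|^2\ge\frac{n\lambda_n}{4K}\ge cR^{-\gamma}.\tag{C.3}$$

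So $t\le CR$, and hence $T_2\le CR$. This completes the proof of Theorem 1. ∎

**Remark 3 (Optimality).** For $1\le t\le cd^a$, the chain (C.3) also applies with $R$ replaced by $t$. It gives $\mathcal L\asymp\|v\|_Q^2\asymp t^{-\gamma}$. Conclusion (iii) forces $\|v(T_2)\|_Q^2=s(T_2)-2u(T_2)+1\le2\varepsilon$. So the order $\varepsilon^{-a/(a-1)}$ cannot be improved.

**Remark 4.** Braun et al. (2026a) obtain $s(T_2)\le1$ from a claim that $\{s\le1\}$ is forward invariant. Their proof of that claim leaves out the term $16uu^{(2)}$ of $\dot s$. The argument above does not use it.

## D Phase III: Scaling Laws for the MSE

### D.1 The MSE before $T_2$

**Proof of Proposition 3.** We have

$$d\,(\mathrm{MSE}-\sigma_\star^2)=\|w\|^2-2\langle w,w^\star\rangle .$$

Up to $T_1$, both terms are $O(\sqrt d)$, because $\|w\|\le C$ and $\|w^\star\|^2\le Kd$. After $T_1$, we have $\|w\|^2\le Ct^{1/a}$ by Proposition 5, and $|\frac{d}{dt}\langle w,w^\star\rangle|\le Ct^{-\gamma}$ by (3.5) and Lemma 3. Up to $T_2$, the right side is therefore $O(\sqrt d+T_2^{1/a})$, and $T_2^{1/a}\lesssim\varepsilon^{-1/(a-1)}$. ∎

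The constant in this bound does not depend on $C_0$, and $\sigma_\star^2\ge1/K$. Enlarging $C_0$ if necessary, we obtain

$$\mathrm{MSE}(T_2)\ge\frac1{2K}.\tag{D.1}$$

### D.2 The MSE after $T_2$

**Proof of Theorem 2.** We use one scalar fact twice. Suppose that $\dot z=\lambda(-b(t)z+f(t))$ for $t\ge t_1$, with $\lambda>0$, $b\ge1$ and $|f|\le F$. Then $|z|$ decreases whenever it exceeds $F$, so

$$|z(t)|\le\max\{|z(t_1)|,F\}\qquad(t\ge t_1).\tag{D.2}$$

**Step 1: Coordinate bounds.** Put $m_i=1+|w_i^\star|$. Assumption 1(a) gives $\sum_{i>d-n}m_i^2\le Cn$ for all $n\le d$. Apply (D.2) to $\dot w_i=\lambda_i(\theta w_i+8uw_i^\star)$ from time $T_1'$. Since $\theta\le-4$ and $\|w(T_1')\|\le C$, we get

$$|w_i(t)|+|v_i(t)|\le Cm_i\qquad(t\ge T_1').\tag{D.3}$$

**Step 2: Proof of (4.1).** The flow can be written as

$$\dot v_i=\lambda_i(-8v_i+f_i),\qquad f_i=12(1-s)w_i-8(1-u)w_i^\star .$$

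After $T_2$, Theorem 1(iii) and (D.3) give $|f_i|\le C\varepsilon m_i$. The difference $v_i(T_2+\tau)-e^{-8\lambda_i\tau}v_i(T_2)$ solves the same equation and vanishes at $\tau=0$. By (D.2) it is $O(\varepsilon m_i)$. With (D.3), this gives

$$\big|v_i(T_2+\tau)^2-e^{-16\lambda_i\tau}v_i(T_2)^2\big|\le C\varepsilon m_i^2 .$$

Averaging over $i$ proves (4.1).

**Step 3: Proof of (4.2).** By Theorem 1(iii) and (D.1),

$$\sum_i\pi_i\lambda_i=\frac{\|v(T_2)\|_Q^2}{\|v(T_2)\|^2}\le\frac{4K\varepsilon}{d}.$$

If $\tau\le d/\varepsilon$, Jensen's inequality gives $\widehat S_d(\tau)\ge e^{-64K}$. The main term in (4.1) is then at least $c$, so the additive error $O(\varepsilon)$ is also a relative error.

If $\tau>d/\varepsilon$, then $\varepsilon^2\tau^2s_\star^{(2)}/d\ge\lambda_1^2(w_1^\star)^2\ge c$. The error in (4.1) is then absorbed by the last term of (4.2).

**Step 4: Comparison with $S_d$.** By (D.1) and (D.3), $\sum_{i>d-n}\pi_i\le Cn/d$ for every $n\le d$. The sequence $i\mapsto e^{-16\lambda_i\tau}$ is positive and nondecreasing, so it is a nonnegative combination of the indicators of the sets $\{i>d-n\}$. Hence $\widehat S_d\le CS_d$.

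**Step 5: Asymptotics of $S_d$.** The exponential bound follows from $16\lambda_i\ge\beta_dd^{-a}$. The early-time expansion follows from $|e^{-z}-1+z|\le z^2/2$ for $z\ge0$, together with $\sum_i\lambda_i=1$ and $\sum_i\lambda_i^2\le1$.

For the intermediate regime, let $\Psi(z)=1-\exp(-z^{-a})$, which decreases from $1$ to $0$ on $(0,\infty)$. Comparing the sum with an integral,

$$d\,(1-S_d(\tau))=\sum_{i\le d}\Psi(i/x_d)=x_d\int_0^{d/x_d}\Psi(z)\,dz+O(1).$$

If $E$ is a standard exponential variable, then $\Psi(z)=\mathbb P(E^{-1/a}>z)$. So $\int_0^\infty\Psi=\mathbb E[E^{-1/a}]=\Gamma(1-1/a)$. When $1\ll x_d\ll d$, the right side is therefore $(\Gamma(1-1/a)+o(1))\,x_d$. ∎
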